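\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Stable Gradient Noise for Every Choice of Weights:\\ Sharp Lower Bounds for Gaussian Noise Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian noise injections (GNIs) regularise a neural network by perturbing its activations during training. Camuto et al.\ (2021) bounded the moments of the resulting gradient noise from above and, on empirical grounds, modelled it by an asymmetric $\alpha$-stable law. We prove lower bounds that hold for \emph{all} weights and determine when the architecture alone forces this model. Consider a bias-free ReLU network with widths $n_i$, multiplicative GNIs of variances $\sigma_i^2$ and the squared loss, and put $\beta=\sum_i\sigma_i^2/n_i$. For all weights and data with a non-trivial gradient, and every $\alpha\in(0,2)$, there is a batch size at which the gradient noise is within $O(1/(\alpha\sqrt\beta))$ of an $\alpha$-stable law, in any dimension. For most batch sizes, the noise is nearly stable unless its local tail index is nearly zero. This universality holds if and only if $\beta\to\infty$. For small injection variances, no choice of weights reaches index $\alpha$ with fewer than $e^{(\alpha^2/2-o(1))\beta}$ samples, the Gaussian case $\alpha=2$ included, and this exponent is attained. The same bound governs training with arbitrary adaptive step-sizes: with fewer than $e^{(1/2-o(1))\beta}$ samples, stochastic gradient descent can move only by jumps. The lower bounds and the stable approximation extend to cross-entropy with noisy labels.
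\end{abstract}

\section{Introduction}

Gaussian noise injections (GNIs) add Gaussian variables to the activations of a network, or multiply the activations by them, at each step of stochastic gradient descent (SGD). Their \emph{explicit} effect is the change in the expected loss. Their \emph{implicit} effect is the randomness that they leave in the gradients.

\citet{camuto} studied the implicit effect in two stages. They first showed that the gradient noise is sub-Weibull, which is an upper bound on its tails. They then replaced it by asymmetric $\alpha$-stable noise, extending a model of \citet{simsekli}, and analysed the bias of the resulting dynamics. The replacement rests on experiments, and the tail bounds cannot justify it: sub-Weibull variables have finite variance, so large batches are Gaussian. Whether gradient noise looks Gaussian in practice does depend on the batch size \citep{panigrahi}.

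We ask how far the upper bounds could be improved by a good choice of weights, and how far the stable model can be turned into a theorem. For multiplicative GNIs, both answers depend on the single number
\begin{equation}\label{eq:beta}
\beta=\sum_{i=0}^{L-1}\frac{\sigma_i^2}{n_i},
\end{equation}
where $n_i$ is the width of layer $i$ and $\sigma_i^2$ is the variance injected there. We show that the gradient has a power-law \emph{lower} bound down to probabilities exponentially small in $\beta$, whatever the weights (Theorem~\ref{thm:tail}). No training algorithm can therefore escape it (Theorem~\ref{thm:sgd}). We then show that mini-batch noise is close to a stable law, again for all weights, and that a single network exhibits every index $\alpha\in(0,2)$ as the batch size varies (Theorems~\ref{thm:stable} and~\ref{thm:ce}). An explicit network shows that the condition $\beta\to\infty$ and the exponents are sharp (Theorem~\ref{thm:sharp}).

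The closest earlier results come from the random energy model. Sums of exponentially many random exponentials, or of products of i.i.d.\ positive scalars, have stable limits although the summands have all moments \citep{bovier,khorunzhiy,benarous,cranston,kabluchko}. Our extremal example is of this kind, and the thresholds $e^{\beta/2}$ and $e^{2\beta}$ are those of that model. These results rely on precise tail asymptotics for the summands. No such asymptotics are available for a non-linear network with arbitrary weights, and our proofs use none. \citet{klebanov} gave general pre-limit theorems, in which closeness of the summands to a stable law over a range of scales is a hypothesis. Here we derive it.

For networks with \emph{random} weights, the sum of reciprocal widths is known to control gradient fluctuations \citep{hanin,haninnica}, and \citet{huang} relate sums of products of Gaussian matrices to the random energy model. \citet{sicking} obtain Gaussian limits under dropout for wide networks with typical Gaussian weights, and observe heavier tails after training. \citet{gurbuzbalaban} and \citet{hodgkinson} derive power laws for the stationary SGD iterates, while \citet{blanchet} obtain stable limits by assuming regularly varying gradient noise. We know of no earlier stable approximation of gradient noise that is uniform over the weights.

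Our main device is to spread a dilation of the output thinly over all the layers. This idea comes from the Mermin--Wagner argument, in the form given by \citet{pfister}, and was used by \citet{chatterjee} to bound fluctuations from below. The additional ingredient here is a differential inequality (Lemma~\ref{lem:index}). It shows that the local tail index must decrease at any scale where the gradient is far from a pure power law. Since the index lies in $[0,2]$ and can increase only slowly, there are few such scales.

\section{Background}

\textbf{Stable Distributions.}
Let $q(r)=\min(1,r^2)$. For $\alpha\in(0,2)$ define a measure on $(0,\infty)$ by
\[
\nu_\alpha(dr)=\tfrac12\alpha(2-\alpha)\,r^{-1-\alpha}\,dr,\qquad\text{so that}\qquad\int q\,d\nu_\alpha=1 .
\]
Given a probability measure $\Gamma$ on the closed unit ball of $\R^d$, let $\nu$ be the image of $\nu_\alpha\otimes\Gamma$ under $(r,m)\mapsto rm$, with any mass at the origin removed. An infinitely divisible law with L\'evy measure $\nu$, no Gaussian part and any location is $\alpha$-stable. We call $\int q(|z|)\,\nu(dz)=\int|m|^\alpha\,\Gamma(dm)$ its \emph{size}. For $d=1$, a law of size one is $\mathcal S_\alpha(s_\alpha,\theta,\mu)$, with scale $s_\alpha>0$ depending only on $\alpha$, skewness $\theta=\Gamma(\{1\})-\Gamma(\{-1\})$ and location $\mu$. The $2$-stable laws are the Gaussians.

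Let $\mathcal F$ be the set of $g\in C^3(\R^d)$ such that $g$ and its first three derivatives are bounded by $1$ in operator norm. We compare laws by
\[
\mathsf d(Y,Z)=\sup_{g\in\mathcal F}|\E g(Y)-\E g(Z)|\le2,
\]
which metrises weak convergence in each fixed dimension. Unless other dependence is indicated, $C$ denotes an absolute constant that may change between occurrences.

\textbf{Gaussian Noise Injections.}
As in \citet{camuto}, the network has no biases. With weights $w=(W_1,\dots,W_L)$ and element-wise product $\circ$, its output $h$ is given by
\[
\tilde h_0=x\circ\epsilon_0,\qquad \tilde h_i=\kappa(W_i\tilde h_{i-1})\circ\epsilon_i\quad(1\le i<L),\qquad h=W_L\tilde h_{L-1}.
\]
The injections $\epsilon_i\sim\mathcal N(\one,\sigma_i^2I_{n_i})$ are independent, $\sigma_i>0$, and $\sigma:=\max_i\sigma_i\le1$. The activation $\kappa$ is the ReLU, a leaky ReLU or the identity. Derivatives are those computed by backpropagation, with any fixed value for $\kappa'(0)$.

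The pair $(x,y)$ is drawn from a finite dataset, independently of $\epsilon$. For an arbitrary linear map $\Pi$ into $\R^d$, put
\[
G=\Pi\,\nabla_w\mathcal L(x,y;w,\epsilon),\qquad J=\Pi\,(\partial h/\partial w)^\top .
\]
Thus $G$ may be one partial derivative, the gradient of one layer, or the whole gradient. The gradient noise is $G-\E G$. For a one-point dataset it is exactly the gradient of the implicit effect.

Rescaling a layer by a positive number changes no activation pattern, and every path through the network meets every layer once. Consequently,
\begin{equation}\label{eq:hom}
\text{replacing any one $\epsilon_i$ by $r\epsilon_i$, with $r>0$, multiplies both $h$ and $J$ by $r$.}
\end{equation}
Our general results use only \eqref{eq:hom} and polynomial growth in $\epsilon$. They therefore also cover bias-free convolutions, pooling and shared weights.

\textbf{Cost Functions.}
For the \emph{squared loss} $\mathcal L=\frac12|h-y|^2$ we have
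\[
G=A_1+A_2,\qquad A_1=-Jy,\qquad A_2=Jh .
\]
In this case we set $X_j=|A_j|$ and $\rho=1/2$, and the data are arbitrary.

For \emph{cross-entropy}, $G=J(\pi-e_y)$, where $\pi=\mathrm{softmax}(h)$ and the $e_c$ are the coordinate vectors. Here we assume that, given $x$, each label has probability at least $\rho>0$. We set $X_1=\max_{c,c'}|J(e_c-e_{c'})|$ and $X_2=0$. Convexity and the triangle inequality give
\begin{equation}\label{eq:label}
|G|\le X_1,\qquad \PP\big(|G|\ge X_1/2\ \big|\ x,\epsilon\big)\ge\rho .
\end{equation}
For both losses, $|G|\le X_1+X_2$, and $X_j$ is positively homogeneous of degree $j$ in each $\epsilon_i$.

\section{Lower Bounds on the Implicit Effect}

\textbf{Spreading a Dilation over the Layers.}
Let $c_i=\sigma_i^2/(n_i\beta)$, so that $\sum_ic_i=1$. Define
\[
T_s(x,y,\epsilon)=\big(x,y,(e^{c_is}\epsilon_i)_i\big),\qquad \dot\phi=\tfrac{d}{ds}\,\phi\circ T_s\big|_{s=0}.
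\]
By \eqref{eq:hom}, $T_s$ multiplies $h$ and $J$ by $e^s$, and $X_j$ by $e^{js}$. Its effect on probabilities is measured by the score
\begin{equation}\label{eq:score}
\Sigma=\sum_ic_i\Sigma_i,\qquad \Sigma_i=\frac{\epsilon_i\cdot(\epsilon_i-\one)}{\sigma_i^2}-n_i,
\end{equation}
which has mean zero and satisfies
\begin{equation}\label{eq:fisher}
\E\Sigma^2=\sum_ic_i^2n_i(2+\sigma_i^{-2})\le\frac{1+2\sigma^2}{\beta}.
\end{equation}
When $\beta$ is large, the gradient can thus be rescaled at very little cost in probability. The weights do not enter this cost.

\textbf{Tails of the Gradient.}
For $\gamma\in(0,2]$ put
\[
N_\gamma=\exp\Big(\frac{\gamma^2\beta}{2(1+3\sigma^2)^2}\Big).
\]

\begin{theorem}\label{thm:tail}
For either loss, all weights, all $\Pi$, and all $\gamma\in(0,2]$, $z>0$ and $t\ge1$,
\[
\PP(|G|>tz)\ \ge\ \rho\,(8t)^{-\gamma}\,\PP(|G|>z)-\frac1{N_\gamma}.
\]
\end{theorem}

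Sub-Weibull decay can therefore set in only at probabilities of order $1/N_\gamma$ or smaller. Above that level, the tail is at least as heavy as a power law of index $\gamma$.

\begin{remark}
The exponent in the eventual sub-Weibull decay also needs an adjustment. For multiplicative GNIs, Theorem~3.1 of \citet{camuto} states that the $m$-th moment norm of the noise in layer $i$ is $O(m^{(L+i)/2})$. Take the squared loss and a linear network of width one, with unit weights, $x=1$ and $y=0$. Every partial derivative equals $\prod_{l<L}\epsilon_l^2$, whose norm is of order $m^L$. The order $m^L$ is valid in general, since $|h|$ and $\|J\|$ are at most a constant times $\prod_l|\epsilon_l|$.
\end{remark}

\textbf{Consequences for Training.}
Because Theorem~\ref{thm:tail} holds for all weights, it can be applied conditionally along a trajectory. At step $k$, let an algorithm choose weights $w_k$ and a linear map $\Pi_k$ as arbitrary measurable functions of the past. It then draws a fresh sample with fresh injections, and computes $D_k=\Pi_k\nabla_w\mathcal L$ at $w_k$. SGD on all layers is the case $w_{k+1}=w_k+D_k$ with $\Pi_k=-\eta_kI$. Preconditioners are absorbed in $\Pi_k$, and a mini-batch corresponds to holding $w_k$ fixed for several steps.

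\begin{theorem}\label{thm:sgd}
Let $0<\gamma<p\le2$ and $N\le N_\gamma$. For either loss, every such algorithm, and all $z,K>0$,
\[
\PP\Big(\max_{k\le N}|D_k|\le z,\ \ \sum_{k\le N}|D_k|^p\ge Kz^p\Big)\le e^{1-cK},\qquad c=\frac{\rho\,(p-\gamma)}{2p\,8^\gamma}.
\]
In particular, along any sequence of networks and algorithms with $\gamma,p,\rho$ fixed, if $\max_k|D_k|\to0$ in probability, then $\sum_k|D_k|^p\to0$ in probability.
\end{theorem}

Suppose that $\sigma$ is small and the individual contributions $D_k$ are negligible. The case $p=1$ says that SGD does not move at all before about $e^{\beta/2}$ samples, so it cannot follow a non-trivial gradient flow. The case $p=2$ says that it accumulates no quadratic variation before about $e^{2\beta}$ samples, which rules out the usual diffusion approximation. Neither barrier can be removed by the initialisation or the step-size schedule.

\textbf{Consequences for Mini-Batches.}
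Let $G_1,G_2,\dots$ be independent copies of $G$ at fixed weights. For $d=1$, let $\mathsf K_\alpha(B)$ be the Kolmogorov distance from the law of $G_1+\dots+G_B$ to the set of all non-degenerate $\alpha$-stable laws, of any location, scale and skewness.

\begin{corollary}\label{cor:batch}
Let $0<\gamma<\alpha\le2$. There are $c,\beta_0>0$, depending only on $\alpha,\gamma,\rho$, such that $\mathsf K_\alpha(B)\ge c$ for all weights whenever $\beta\ge\beta_0$ and $1\le B\le N_\gamma$.
\end{corollary}

\section{A Stable Model at Every Weight}

We now identify the law of the mini-batch noise. Throughout this section $\PP(G\ne0)>0$.

\textbf{The Local Tail Index.}
For $u\in\R$ define
\[
q_j=q(e^{-u}X_j),\qquad U(u)=\E q_1+\E q_2,\qquad \alpha(u)=-U'(u)/U(u).
\]
If the $X_j$ had exact power-law tails of index $\alpha<2$ at all scales, $U(u)$ would be proportional to $e^{-\alpha u}$. So $\alpha(u)$ is the tail index seen at scale $e^u$. The samples that matter at this scale are described by the tilted expectation
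\[
\av{\phi}=\frac1{U(u)}\sum_{j=1}^2\E[q_j\phi_j],
\]
where $\phi=\phi_j(x,y,\epsilon)$ may depend on $j$. We measure the departure from a pure power law by
\[
v(u)=\big\langle(\Sigma/j-\alpha(u))^2\big\rangle .
\]

\begin{lemma}\label{lem:index}
The function $\alpha(\cdot)$ is continuously differentiable, takes values in $(0,2)$, and satisfies
\begin{equation}\label{eq:key}
\alpha'(u)+v(u)\le\frac{1+9\sigma^2}{\beta}\le\frac{10}{\beta}\qquad\text{for all }u\in\R .
\end{equation}
\end{lemma}

For real $B>1/U(-\infty)$, let $u$ be the unique solution of $BU(u)=1$, and put
\[
a_B=e^u,\qquad\alpha_B=\alpha(u),\qquad S_B=\frac1{a_B}\sum_{k=1}^{\lceil B\rceil}(G_k-\E G).
\]
Let $\Delta_B$ be the infimum of $\mathsf d(S_B,Z)$ over $\alpha_B$-stable $Z$. We require $Z$ to have size one for the squared loss, and size in $[\rho/4,1]$ for cross-entropy, so it cannot degenerate. For $B\le1/U(-\infty)$ we have $B\,\PP(G\neq0)\le1$, and we set $\alpha_B=0$ and $\Delta_B=2$.

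\textbf{Stable Approximation.}
The following is our main result. Its constant does not depend on the weights, the data, the architecture or the dimension $d$.

\begin{theorem}\label{thm:stable}
Consider the squared loss, with arbitrary weights, data and $\Pi$.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,2)$ there is a $B$ with $\alpha_B=\alpha$ and
\[
\Delta_B\le\frac{C}{\alpha\sqrt\beta}.
\]
\item[(ii)] For every interval $I=[\log B_1,\log B_2]$,
\[
\frac1{|I|}\int_I\alpha_B\,\Delta_B\;d\log B\le C\varepsilon,\qquad\text{where }\varepsilon=|I|^{-1/2}+\beta^{-1/2}.
\]
\item[(iii)] If moreover $B_1>1/U(-\infty)$ and $a_{B_2}/a_{B_1}\le(B_2/B_1)^K$ for some $K\ge1$, then
\[
\frac1{|I|}\int_I\Delta_B\;d\log B\le CK\varepsilon .
\]
\end{enumerate}
\end{theorem}

By (i), every tail index occurs at the same weights, so a fitted index is meaningful only together with its batch size. By (ii), outside a fraction $C\varepsilon/\delta^2$ of $I$, either $\Delta_B\le\delta$ or $\alpha_B\le\delta$. In the latter case the gradient has a local tail index close to zero, or is rarely non-zero. Part (iii) removes this alternative when the noise scale grows polynomially between the two endpoints. The proof also identifies the asymmetry of the stable law: $\Gamma$ is the tilted law of the direction $A_j/|A_j|$.

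\begin{remark}
Let $L\to\infty$ with $\sigma_i=\sigma$ fixed and with bounded widths, weights, data and $\|\Pi\|$. Suppose that $\PP(|G|>e^{-O(L)})>1/B_1$, where $\log B_1=O(L)$, and take $|I|=L$. Then $a_{B_1}\ge e^{-O(L)}$ and $a_{B_2}^2\le B_2\E(X_1^2+X_2^2)\le e^{O(L)}$. By (iii), the average distance to a stable law over $I$ is $O(L^{-1/2})$.
\end{remark}

\begin{remark}\label{rem:loc}
Let $d=1$ and fix $\alpha\in(1,2)$. At the batch sizes constructed in (i), every limit law of $S_B$ as $\beta\to\infty$ has the form $\mathcal S_\alpha(s_\alpha,\theta,0)$. This is the one-dimensional law postulated by \citet{camuto}.
\end{remark}

For cross-entropy, the softmax makes the direction of the gradient change under dilation. We control this change by the entropy of the softmax and obtain a qualitative version.

\begin{theorem}\label{thm:ce}
Consider cross-entropy, and let $\delta>0$ and $\alpha\in(0,2)$. There is $\beta_0=\beta_0(\delta,\alpha,\rho)$ such that the following hold for all weights and all $\Pi$ when $\beta\ge\beta_0$.
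\begin{enumerate}
\item[(i)] There is a $B$ with $|\alpha_B-\alpha|\le\delta$ and $\Delta_B\le\delta$.
\item[(ii)] The average of $\alpha_B\Delta_B$ over any interval of $\log B$ of length at least $\beta_0$ is at most $\delta$.
\end{enumerate}
\end{theorem}

\textbf{Sharpness.}
Given any widths and variances, define the \emph{averaging network} as follows. Take $\kappa=\mathrm{ReLU}$, $W_i=\one\one^\top/n_{i-1}$ for $i<L$, $W_L=0$, and the single data point $(x,y)=(\one,-e_1)$, with the squared loss. Let $G$ be the mean of the partial derivatives over the first row of $W_L$. Writing $\bar\epsilon_i$ for the mean of the entries of $\epsilon_i$, we get
\begin{equation}\label{eq:avg}
G=\bar\epsilon_{L-1}\prod_{i<L-1}\max(\bar\epsilon_i,0),\qquad\bar\epsilon_i\sim\mathcal N(1,\sigma_i^2/n_i).
\end{equation}

\begin{theorem}\label{thm:sharp}
Consider any sequence of ReLU architectures, with the squared loss and $d=1$.
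\begin{enumerate}
\item[(i)] Fix $\alpha\in(0,2)$. Then $\sup\inf_B\mathsf K_\alpha(B)\to0$ if and only if $\beta\to\infty$. The supremum is over all weights, data and $\Pi$ with $\PP(G\ne0)>0$.
\item[(ii)] Suppose that $\beta\to\infty$ and $\sigma\to0$, and fix $\alpha\in(0,2]$. For any choice of weights, $\mathsf K_\alpha(B)\to0$ requires $\log B\ge(\alpha^2/2-o(1))\beta$. The averaging network achieves it with $\log B=(\alpha^2/2+o(1))\beta$.
\item[(iii)] In the same regime, let $p\in(0,2]$ and $\liminf\beta^{-1}\log N>p^2/2$. Holding the weights at the averaging network, one can choose $\Pi_k$ so that $\max_{k\le N}|D_k|\to0$ and $\sum_{k\le N}|D_k|^p\to1$ in probability.
\end{enumerate}
\end{theorem}

Thus, to leading exponential order and for small $\sigma$, no network makes its gradient noise Gaussian with fewer samples than the one that simply averages its neurons.

\begin{remark}
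Both structural assumptions are needed. Take the squared loss, one data point with $y\ne0$, and $W_{L-1}=W_L=0$. If the injections are additive, or if layer $L-1$ has unit biases, then the last-layer gradient is exactly Gaussian at every depth.
\end{remark}

\section{Conclusion}

In a homogeneous network, multiplicative GNIs create fluctuations of scale that no weights can correct. When $\beta=\sum_i\sigma_i^2/n_i$ is large, these fluctuations force approximately stable gradient noise and postpone Gaussian behaviour to exponentially large sample sizes. For small injection variances the exponent is exact.

Two limitations should be kept in mind. First, $\beta$ is not large for the shallow networks in the experiments of \citet{camuto}, so our results do not explain those measurements. By Theorem~\ref{thm:sharp}(i), no such universal statement holds when $\beta$ is bounded. Second, Theorem~\ref{thm:sgd} concerns whole trajectories, but the stable approximation describes the noise at each given iterate. Its index, scale and asymmetry may vary with the weights, and its coordinates need not be independent. Deriving a single stable-driven stochastic differential equation for the iterates would require further assumptions.

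\newpage
\appendix
\begin{center}\large\bf Supplementary Document\end{center}

Appendix~\ref{app:tools} collects the properties of the dilation and three classical inequalities. Appendix~\ref{app:proofs} proves the results in the order in which they were stated.

\section{Technical Tools}\label{app:tools}

\textbf{Integration by Parts.}
Let $\varrho$ be the density of $\epsilon$, and let $\phi$ be measurable and bounded by a polynomial in $|\epsilon|$. A change of variables gives
\[
\E[\phi\circ T_s]=\E\int\phi(x,y,z)\,\varrho\big((e^{-c_is}z_i)_i\big)\,e^{-s\sum_ic_in_i}\,dz .
\]
The right side is smooth in $s$, and its derivative at $0$ is $\E[\phi\Sigma]$. Applying this to $\phi\circ T_s$ yields
\begin{equation}\label{eq:diff}
\tfrac{d}{ds}\E[\phi\circ T_s]=\E[(\phi\circ T_s)\,\Sigma].
\end{equation}
Call $\phi$ \emph{regular} if, in addition, it is locally absolutely continuous along every orbit of $T_s$ and $\dot\phi$ is polynomially bounded. Then $\E[\phi\circ T_s]-\E\phi=\int_0^s\E[\dot\phi\circ T_{s'}]\,ds'$, and the integrand is continuous. Hence
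\begin{equation}\label{eq:ibp}
\E\dot\phi=\E[\phi\,\Sigma].
\end{equation}
No smoothness across orbits is required, so the discontinuities of ReLU gradients cause no difficulty. The same identities hold for the dilation of layer $i$ alone, with $\Sigma_i$ in place of $\Sigma$.

\textbf{Classical Inequalities.}
For independent centred real $V_k$ and $1\le p\le2$, the von Bahr--Esseen inequality states that $\E|\sum_kV_k|^p\le2\sum_k\E|V_k|^p$. If the $V_k$ are also i.i.d.\ with unit variance and $2<p\le3$, the Berry--Esseen inequality bounds the Kolmogorov distance from $B^{-1/2}\sum_{k\le B}V_k$ to $\mathcal N(0,1)$ by $C_pB^{1-p/2}\E|V_1|^p$. See \citet{petrov} for both. For real martingale differences, the square function inequality of \citet{burkholder} and Minkowski's inequality give $\|\sum_kV_k\|_4^2\le C\sum_k\|V_k\|_4^2$.

\section{Postponed Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:tail}}

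We first bound the rate at which a dilation can reduce the probability of an event.

\begin{lemma}\label{lem:event}
For every event $E$, $s\ge0$ and $\gamma\in(0,2]$, we have $\PP(T_sE)\ge e^{-\gamma s}\PP(E)-1/N_\gamma$.
\end{lemma}

\begin{proof}
The variable $\Sigma_i$ is a sum of $n_i$ independent copies of $\zeta^2-1+\zeta/\sigma_i$, where $\zeta\sim\mathcal N(0,1)$. For $0\le t<1/2$,
\[
\log\E e^{t(\zeta^2-1+\zeta/\sigma_i)}=-t-\tfrac12\log(1-2t)+\frac{t^2}{2\sigma_i^2(1-2t)}\le\frac{t^2(2+\sigma_i^{-2})}{2(1-2t)} .
\]
Put $V=(1+2\sigma^2)/\beta$ and $b=2\sigma^2/\beta\ge2\max_ic_i$. By \eqref{eq:fisher}, $\log\E e^{z\Sigma}\le Vz^2/(2(1-bz))$ for $0<z<1/b$.

Let $\ell=\log N_\gamma$ and suppose that $\PP(F)\ge e^{-\ell}$. Jensen's inequality gives $z\E[\Sigma\mid F]\le\ell+\log\E e^{z\Sigma}$. Choosing $1/z=b+\sqrt{V/(2\ell)}$ and using $\sqrt{2\ell/\beta}\le2$, we obtain
\[
\E[\Sigma\mid F]\le\sqrt{2V\ell}+b\ell\le(1+3\sigma^2)\sqrt{2\ell/\beta}=\gamma .
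\]
By \eqref{eq:diff}, $\frac{d}{ds}\log\PP(T_sE)=-\E[\Sigma\mid T_sE]$. This is at least $-\gamma$ as long as $\PP(T_sE)\ge1/N_\gamma$. If $e^{-\gamma s}\PP(E)>1/N_\gamma$, it follows that the level $1/N_\gamma$ is not reached on $[0,s]$, and so $\PP(T_sE)\ge e^{-\gamma s}\PP(E)$. Otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\textbf{Squared loss.} Let $G^+=G\circ T_{\log2}=2A_1+4A_2$. Then $2A_1=4G-G^+$ and $2A_2=G^+-2G$, so that
\[
X_1+X_2\le4\max(|G|,|G^+|).
\]
On $E=\{|G|>z\}$ we have $(X_1+X_2)\circ T_{\log4t}>4tz$. Each point of $E$ is therefore mapped into $\{|G|>tz\}$ by $T_{\log4t}$ or by $T_{\log8t}$. One of these two maps works on a subset of $E$ of probability at least $\PP(E)/2$. Apply Lemma~\ref{lem:event} to that subset.

\textbf{Cross-entropy.} By \eqref{eq:label}, $\PP(|G|>tz)\ge\rho\,\PP(X_1>2tz)$ and $\PP(X_1>z)\ge\PP(|G|>z)$. Apply Lemma~\ref{lem:event} to $\{X_1>z\}$ with $s=\log2t$.
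\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

\begin{proof}
Write $\PP_k$ and $\E_k$ for conditioning on the past before the $k$-th sample, and put $p_k=\PP_k(|D_k|>z)$. For $0<s\le1$, Theorem~\ref{thm:tail} gives
\[
\PP_k(|D_k|>sz)\le\rho^{-1}(8/s)^\gamma\,(p_k+1/N_\gamma).
\]
Integrating against $ps^{p-1}ds$ over $(0,1)$ yields
\[
\E_k\big[|D_k/z|^p;\ |D_k|\le z\big]\le\frac{p_k+1/N_\gamma}{2c}.
\]
Since $c\le1$, we have $e^{cr}\le1+2cr$ for $r\in[0,1]$. Hence
\[
\E_k\big[e^{c|D_k/z|^p};\ |D_k|\le z\big]\le(1-p_k)+p_k+1/N_\gamma=1+1/N_\gamma .
\]
Iterating, $\E\big[\exp(c\sum_k|D_k/z|^p);\ \max_k|D_k|\le z\big]\le(1+1/N_\gamma)^N\le e$. Markov's inequality gives the stated bound.

It follows that $\PP(\sum_k|D_k|^p\ge\delta)\le\PP(\max_k|D_k|>z)+e^{1-c\delta/z^p}$. To obtain the last assertion, take the limit along the sequence and then let $z\downarrow0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:batch}}

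\begin{proof}
If the claim fails, there is a sequence with $\beta\to\infty$, $B\le N_\gamma$ and $\mathsf K_\alpha(B)\to0$. Fix $\gamma'\in(\gamma,\alpha)$, so that $B/N_{\gamma'}\to0$. After rescaling $G$, its characteristic function satisfies $|\varphi(\xi)|^{2B}\to e^{-|\xi|^\alpha}$ locally uniformly.

Let $Q(t)=\E q(|G|/t)$ and $\tilde Q(t)=\E q(|G_1-G_2|/t)$. The quantity $t\int_0^{1/t}(1-|\varphi|^2)\,d\xi$ is comparable to $\tilde Q(t)$, because $1-\sin(r)/r$ is comparable to $q(r)$. Also
\[
1-|\varphi|^{2B}\le B(1-|\varphi|^2)\le-\log|\varphi|^{2B}.
\]
Therefore
\begin{equation}\label{eq:Q}
\liminf B\tilde Q(1)>0,\qquad\limsup B\tilde Q(t)\le Ct^{-\alpha}\quad\text{for each }t\ge1 .
\end{equation}
We next remove the symmetrisation. Clearly $\tilde Q\le4Q$. For any $g\ne0$, Theorem~\ref{thm:tail} with $t=3$ gives
\[
\PP(|G-g|\ge|g|/2)\ge\PP(|G|\le|g|/2)+\PP(|G|>3|g|/2)\ge\rho\,24^{-2}-1/N_{\gamma'} .
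\]
Conditioning on $G_2$, we get $\tilde Q\ge c_\rho Q$ for large $\beta$. So \eqref{eq:Q} also holds for $Q$, with $C$ depending on $\rho$.

Finally, $Q(t)=\int_0^12s\,\PP(|G|>st)\,ds$, and Theorem~\ref{thm:tail} gives
\[
BQ(t)\ge\rho\,(8t)^{-\gamma'}BQ(1)-B/N_{\gamma'} .
\]
Since $\gamma'<\alpha$, this contradicts \eqref{eq:Q} for large fixed $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:index}}

\begin{proof}
Homogeneity gives $\partial_uq_j=-\dot q_j/j$. For regular $\phi$, identity \eqref{eq:ibp} applied to $q_j\phi$ therefore yields
\[
\tfrac{d}{du}\E[q_j\phi]=\tfrac1j\E\big[q_j(\dot\phi-\phi\Sigma)\big],
\]
and the right side is continuous in $u$. Taking $\phi=1$ gives $\alpha(u)=\av{\Sigma/j}$. Dilating layer $i$ alone has the same effect on $X_j$, so in fact
\begin{equation}\label{eq:virial}
\alpha(u)=\av{\Sigma/j}=\av{\Sigma_i/j}\qquad\text{for every }i .
\end{equation}
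By the quotient rule,
\begin{equation}\label{eq:tilt}
\tfrac{d}{du}\av{\phi}=\av{\dot\phi/j}-\big\langle\phi\,(\Sigma/j-\alpha(u))\big\rangle .
\end{equation}
With $\phi=\Sigma/j$, this shows that $\alpha$ is $C^1$ and that $\alpha'+v=\av{\dot\Sigma/j^2}$.

Put $P_i=3\Sigma_i+3n_i+n_i/\sigma_i^2=(3\,\epsilon_i\cdot(\epsilon_i-\one)+n_i)/\sigma_i^2$. This is positive, because $z(z-1)\ge-1/4$ for real $z$. The inequality $|\epsilon_i-\one|^2\ge0$ gives
\[
\dot\Sigma=\sum_ic_i^2\,\frac{2|\epsilon_i|^2-\epsilon_i\cdot\one}{\sigma_i^2}\le\sum_ic_i^2P_i .
\]
Direct differentiation of $U$ shows that $\alpha(u)=2\av{1_{\{X_j<e^u\}}}\le2$. Using $P_i/j^2\le P_i/j$ and \eqref{eq:virial}, we conclude that
\[
\av{\dot\Sigma/j^2}\le\sum_ic_i^2\Big(3\alpha(u)+3n_i+\frac{n_i}{\sigma_i^2}\Big)\le(1+9\sigma^2)\sum_i\frac{c_i^2n_i}{\sigma_i^2}=\frac{1+9\sigma^2}{\beta}.
\]
Finally, some $X_j$ is non-zero with positive probability, and $T_s$ preserves null sets. Hence $\{0<X_j<e^u\}$ and $\{X_j>e^u\}$ both have positive probability, and $0<\alpha(u)<2$.
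\end{proof}

We record two integrated forms of \eqref{eq:key}. Put $t=-\log U(u)=\log B$, so that $dt=\alpha\,du$. Integrate \eqref{eq:key} over an interval of $u$ of length $S$, whose image under $t$ has length $T$. Then do the same after multiplying by $\alpha$. Since $\alpha$ and $\alpha^2/2$ lie in $[0,2]$, we get
\begin{equation}\label{eq:int}
\int v\,du\le2+\frac{10S}\beta,\qquad\int v\,dt\le2+\frac{10T}\beta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stable}}

We show that small $v(u)$ at a single scale implies stable approximation at the corresponding batch size. Fix $u$, and write
\[
\alpha=\alpha(u),\quad v=v(u),\quad B=1/U(u),\quad Y=e^{-u}G,\quad R_j=e^{-u}X_j,\quad \tau=\frac{\sqrt v+\beta^{-1/2}}{\alpha}.
\]
Note that $B>1/2$. Let $\mathcal F_0=\{f\in\mathcal F:f(0)=0,\ \nabla f(0)=0\}$. The first lemma solves a Stein equation for $\nu_\alpha$.

\begin{lemma}\label{lem:stein}
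Let $\psi:(0,\infty)\to[-1,1]$ be measurable, with $|\psi(r)-br^2|\le r^3$ on $(0,1]$ for some $|b|\le1$. Put $\bar\psi=\int\psi\,d\nu_\alpha$ and
\[
\Phi(r)=r^\alpha\int_0^r\big(\psi(s)-\bar\psi\,q(s)\big)s^{-1-\alpha}\,ds .
\]
Then $r\Phi'-\alpha\Phi=\psi-\bar\psi q$ almost everywhere, and $|\Phi|\le6q/\alpha$.
\end{lemma}

\begin{proof}
The equation follows by differentiation. Replacing $\psi$ by $\psi_0=\psi-bq$ leaves $\Phi$ unchanged. We have $|\psi_0|\le r^3$ on $(0,1]$ and $|\psi_0|\le2$ elsewhere, so
\[
|\bar\psi_0|\le\frac{\alpha(2-\alpha)}2\Big(\frac1{3-\alpha}+\frac2\alpha\Big)\le2(2-\alpha).
\]
For $r\le1$ this gives $|\Phi(r)|\le r^3/(3-\alpha)+|\bar\psi_0|r^2/(2-\alpha)\le3r^2\le6r^2/\alpha$. The integral over $(0,\infty)$ vanishes, so for $r\ge1$ we may integrate over $(r,\infty)$ instead. This gives $|\Phi(r)|\le(2+4)/\alpha$.
\end{proof}

The second lemma passes from L\'evy measures to sums, and applies to both losses. It is a Lindeberg replacement argument; see \citet{chenxu} for that method in stable approximation.

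\begin{lemma}\label{lem:lindeberg}
Let $\nu$ be an $\alpha$-stable L\'evy measure of size at most one, and put
\[
\mathcal E=\sup_{f\in\mathcal F_0}\Big|B\,\E f(Y)-\int f\,d\nu\Big| .
\]
Then some stable $Z$ with L\'evy measure $\nu$ satisfies $\mathsf d(S_B,Z)\le C(\mathcal E+\tau)$.
\end{lemma}

\begin{proof}
We may assume that $\tau\le1$. Put $\mu=\sum_j\E\sqrt{q_j}\ge\E\min(1,|Y|)$. Multiply the inequality $\alpha\le|\Sigma/j-\alpha|+|\Sigma|$ by $\sqrt{Bq_j}$ and take expectations. By Cauchy--Schwarz and \eqref{eq:fisher},
\[
\alpha\sqrt B\,\E\sqrt{q_j}\le\sqrt v+\sqrt{3/\beta}.
\]
Since also $1/B=\sum_j\E q_j\le\mu$, we obtain
\begin{equation}\label{eq:small}
B^{-1/2}\le\sqrt B\,\mu\le4\tau .
\end{equation}

Let $\chi(z)=z/(1+|z|^2)$ and $m=\E\chi(Y)$, so that $|m|\le\mu$. For $g\in\mathcal F$ and $\xi\in\R^d$ define
\[
f_\xi(z)=g(\xi+z)-g(\xi)-\nabla g(\xi)\cdot\chi(z).
\]
Then $f_\xi/C\in\mathcal F_0$, and $|f_\xi(z)|+|\nabla_\xi f_\xi(z)|\le Cq(|z|)$, with constants independent of $d$. Taylor expansion in $m$ gives
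\begin{align*}
\E g(\xi+Y-m)&=g(\xi)+\E f_\xi(Y)+\big(\nabla g(\xi)-\E\nabla g(\xi+Y)\big)\cdot m+O(|m|^2)\\
&=g(\xi)+\E f_\xi(Y)+O(\mu^2).
\end{align*}
Let $(Z_s)$ be the L\'evy process with generator $\mathcal Ag(\xi)=\int f_\xi\,d\nu$. The function $\mathcal Ag$ is bounded by $C$ and is $C$-Lipschitz. Dynkin's formula for $|z|^2/(1+|z|^2)$ gives $\E q(|Z_s|)\le Cs$, and hence $\E\min(1,|Z_s|)\le C\sqrt s$. With $n=\lceil B\rceil$, Dynkin's formula for $g$ now gives
\[
\E g(\xi+Z_{1/n})=g(\xi)+n^{-1}\mathcal Ag(\xi)+O(n^{-3/2}).
\]
Replace the $n$ summands $Y_k-m$, one at a time, by independent copies of $Z_{1/n}$. This yields
\[
\mathsf d\Big(\sum_{k\le n}(Y_k-m),\,Z_1\Big)\le\sup_{g,\xi}\big|n\E f_\xi(Y)-\mathcal Ag(\xi)\big|+Cn\mu^2+Cn^{-1/2}.
\]
The first term is at most $C\mathcal E+C/B$, because $|n-B|\le1$ and $q(|Y|)\le2(q_1+q_2)$. As $B\le n\le3B$, \eqref{eq:small} bounds the right side by $C(\mathcal E+\tau)$. Finally, $S_B$ is a deterministic translate of $\sum_k(Y_k-m)$, and $\mathsf d$ is translation invariant.
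\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\textbf{The homogeneous parts.} Let $M_j=A_j/X_j$, with $M_j=0$ when $X_j=0$. It is constant along orbits. Let $\Gamma$ be its law under $\av{\cdot}$, and let $\nu$ be the associated $\alpha$-stable L\'evy measure. Since $\Gamma$ lives on the unit sphere, $\nu$ has size one.

Fix $f\in\mathcal F_0$. For $|m|\le1$, the function $\psi_m(r)=f(rm)$ satisfies the hypotheses of Lemma~\ref{lem:stein}. Let $\Phi_m$ be the corresponding solution, with $\Phi_m(0)=0$. Since $\dot R_j=jR_j$, identity \eqref{eq:ibp} applied to $\Phi_{M_j}(R_j)$ gives
\begin{equation}\label{eq:steinid}
\E\big[\psi_{M_j}(R_j)-\bar\psi_{M_j}q_j\big]=\E\big[\Phi_{M_j}(R_j)\,(\Sigma/j-\alpha)\big].
\end{equation}
Multiply by $B$ and sum over $j$. As $\av{\bar\psi_{M_j}}=\int f\,d\nu$, we obtain
\[
\Big|B\sum_j\E f(e^{-u}A_j)-\int f\,d\nu\Big|\le\frac6\alpha\big\langle|\Sigma/j-\alpha|\big\rangle\le\frac{6\sqrt v}\alpha .
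\]

\textbf{Their interaction.} For $f\in\mathcal F_0$,
\[
|f(z+z')-f(z)-f(z')|\le\min(3,\,2|z|,\,2|z'|,\,|z||z'|)\le3\sqrt{q(|z|)\,q(|z'|)} .
\]
The two parts are rarely large together, because they require different values of the score. Indeed, multiply $\alpha\le|\Sigma-\alpha|+2|\Sigma/2-\alpha|$ by $B\sqrt{q_1q_2}$ and apply Cauchy--Schwarz to each term. This gives $\alpha B\,\E\sqrt{q_1q_2}\le3\sqrt v$. Hence $\mathcal E\le15\sqrt v/\alpha$, and Lemma~\ref{lem:lindeberg} yields
\begin{equation}\label{eq:point}
\alpha_B\Delta_B\le C\big(\sqrt{v(u)}+\beta^{-1/2}\big).
\end{equation}

\textbf{Part (i).} Fix $\alpha\in(0,2)$. We select a scale in the manner of a P\'olya peak \citep{drasin}. The function $U$ is bounded and is $O(e^{-2u})$ as $u\to\infty$, so $e^{\alpha u}U(u)$ attains its maximum at some $u_*$. The first and second order conditions give $\alpha(u_*)=\alpha$ and $\alpha'(u_*)\ge0$. By \eqref{eq:key}, $v(u_*)\le10/\beta$. Now use \eqref{eq:point}.

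\textbf{Part (ii).} The integrand vanishes when $B\le1/U(-\infty)$. On the rest of $I$, combine \eqref{eq:point} with Cauchy--Schwarz and the second bound in \eqref{eq:int}.

\textbf{Part (iii).} The corresponding interval of $u$ has length $S\le K|I|$. By \eqref{eq:point} and the first bound in \eqref{eq:int},
\[
\int_I\Delta_B\,dt=\int\alpha_B\Delta_B\,du\le C\big(\sqrt S+S\beta^{-1/2}\big)\le CK|I|\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:loc}]
At $u=u_*$, maximality gives $B\,\PP(|Y|>2r)\le BU(u_*+\log r)\le r^{-\alpha}$ for all $r>0$. Fix $p\in(1,\alpha)$. Then $B\E[Y^2;|Y|\le1]$ and $B\E[|Y|^p;|Y|>1]$ are bounded in terms of $\alpha$ and $p$. Applying the von Bahr--Esseen inequality to the two centred parts bounds $\E|S_B|^p$. Every limit law therefore has mean zero, and by (i) it is $\alpha$-stable of size one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}}

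\begin{proof}
Only $j=1$ occurs. Let $M=G/X_1$, with $M=0$ when $X_1=0$, and let $\Gamma$ be its tilted law. The tilt depends only on $(x,\epsilon)$. By \eqref{eq:label}, the associated measure $\nu$ therefore has size in $[\rho/4,1]$. Put $\omega(u)=\av{|\dot M|^2}$.

\textbf{A single scale.} Fix $R\ge1$ and $f\in\mathcal F_0$, and apply Lemma~\ref{lem:stein} to $\psi_m(r)=f(\min(r,R)\,m)$. The derivative of $\psi_m/R$ in $m$, in any unit direction, also satisfies the hypotheses of that lemma. The solution is linear in $\psi$, so $|\nabla_m\Phi_m|\le6Rq/\alpha$. Since $M$ now varies along orbits, the right side of \eqref{eq:steinid} acquires the term $-\E[\nabla_m\Phi_M(R_1)\cdot\dot M]$. Thus
\[
\big|B\,\E\psi_M(R_1)-\av{\bar\psi_M}\big|\le6\big(\sqrt v+R\sqrt\omega\big)/\alpha .
\]
Removing the truncation costs at most $2\nu_\alpha((R,\infty))+2B\,\PP(R_1>R)$. We have $\nu_\alpha((R,\infty))\le R^{-\alpha}$. Identity \eqref{eq:steinid} with $\psi=1_{(R,\infty)}$ gives $B\,\PP(R_1>R)\le R^{-\alpha}+6\sqrt v/\alpha$. Lemma~\ref{lem:lindeberg} now yields
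\begin{equation}\label{eq:cepoint}
\alpha_B\Delta_B\le C\big(\sqrt v+\beta^{-1/2}+R\sqrt\omega+R^{-\alpha_B}\big).
\end{equation}

\textbf{The average of $\omega$.} Let $H$ be the entropy of $\pi$. There are at most $1/\rho$ classes, so $0\le H\le\Lambda:=\log(1/\rho)$. With $\bar h=\sum_c\pi_ch_c$, we have
\[
\dot\pi_c=\pi_c(h_c-\bar h),\qquad\dot H=-\sum_c\pi_c(h_c-\bar h)^2 .
\]
The matrix $J/X_1$ is constant along orbits and $\sum_c\dot\pi_c=0$, so $|\dot M|\le\|\dot\pi\|_1\le(-\dot H)^{1/2}$. By \eqref{eq:tilt},
\[
\omega\le-\tfrac{d}{du}\av{H}+\Lambda\sqrt v .
\]
Multiply by $\alpha(u)^2$ and integrate by parts in $u$, using $\av H\ge0$ and $\alpha'\le10/\beta$. Over the part of $I$ where $\alpha_B>0$, this gives
\[
\int\alpha_B\,\omega\,dt\le4\Lambda+\frac{20\Lambda|I|}{\beta}+2\Lambda\int\sqrt v\,dt\le C\Lambda|I|\varepsilon ,
\]
provided that $\varepsilon=|I|^{-1/2}+\beta^{-1/2}\le1$. The last step uses \eqref{eq:int}.

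\textbf{Part (ii).} Fix $\eta>0$. Where $\alpha_B\le\eta$ we have $\alpha_B\Delta_B\le2\eta$. Elsewhere we use \eqref{eq:cepoint} and $\omega\le\alpha_B\omega/\eta$. The average of $\alpha_B\Delta_B$ over $I$ is then at most
\[
2\eta+C\big(\varepsilon+R\sqrt{\Lambda\varepsilon/\eta}+R^{-\eta}\big).
\]
Choose $\eta$ small, then $R$ large, then $\beta_0$ large.

\textbf{Part (i).} Let $u_*$ maximise $e^{\alpha u}U(u)$, and let $u_1\in[u_*,u_*+\sqrt\beta]$. By \eqref{eq:key}, $\alpha(u_1)\le\alpha+10/\sqrt\beta$. By maximality, and \eqref{eq:key} again,
\[
0\le\int_{u_*}^{u_1+\sqrt\beta}(\alpha(u)-\alpha)\,du\le10+\sqrt\beta\,(\alpha(u_1)-\alpha)+10 .
\]
Hence $|\alpha(u_1)-\alpha|\le20/\sqrt\beta$. For large $\beta$, these scales correspond to an interval of $\log B$ of length at least $\alpha\sqrt\beta/2$, on which $\alpha_B\ge\alpha/2$. Apply (ii) to this interval, with $\delta\alpha/4$ in place of $\delta$.
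\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Write \eqref{eq:avg} as $G=\prod_i\xi_i$, with independent factors, and put $\varsigma_i=\sigma_i/\sqrt{n_i}\le1$.

\textbf{Part (i).} Suppose that $\beta\to\infty$. The $\alpha$-stable laws of size one on $\R$ have densities bounded by a constant $C_\alpha$. Smoothing the indicator of a half-line over a width $\eta\le1$ gives $\mathsf K_\alpha(\lceil B\rceil)\le C\Delta_B\eta^{-3}+C_\alpha\eta$ whenever $\alpha_B=\alpha$. Theorem~\ref{thm:stable}(i) then gives the required uniform convergence.

Conversely, suppose that $\beta$ is bounded along a subsequence, and take the averaging network. Write $\xi_i/\E\xi_i=1+\zeta_i$. We have $1\le\E\xi_i\le2$, $\|\xi_i-1\|_4\le C\varsigma_i$ and $\mathrm{Cov}(\xi_i,\bar\epsilon_i)\ge\varsigma_i^2/2$. It follows that
\[
\varsigma_i/4\le\|\zeta_i\|_2\le\|\zeta_i\|_4\le C\varsigma_i,\qquad\E(1+\zeta_i)^4\le1+C\varsigma_i^2 .
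\]
The partial products of the $1+\zeta_i$ form a martingale. Hence $\|G/\E G-1\|_4^2\le C\beta e^{C\beta}$, whereas $\mathrm{Var}(G/\E G)\ge\beta/16$. The standardised sums of $B$ copies of $G$ thus have bounded fourth moments, uniformly in $B$. They are tight, and all their weak limits have variance one. If $\mathsf K_\alpha(B)\to0$ for some choice of $B$, such a limit would also be a limit of $\alpha$-stable laws. Its characteristic function would then have modulus $e^{-c|\xi|^\alpha}$ for some $c\ge0$, which is incompatible with variance one.

\textbf{Part (ii).} The lower bound is Corollary~\ref{cor:batch}. For the upper bound, fix $p>0$. Taylor expansion on $\{|\bar\epsilon_i-1|\le1/2\}$ and a Gaussian tail bound give $\log\E|\xi_i|^p=p(p-1)\varsigma_i^2/2+O_p(\varsigma_i^4)$. Since $\sum_i\varsigma_i^4\le\sigma^2\beta$,
\begin{equation}\label{eq:mom}
\log\|G\|_p=\tfrac12(p-1)\beta+o(\beta).
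\end{equation}
Let $\alpha<2$, and take $u_*$, $a=e^{u_*}$ and $B$ from the proof of Theorem~\ref{thm:stable}(i). Then $\mathsf K_\alpha(\lceil B\rceil)\to0$. Here $A_2=0$, so $U(u)=\E q(e^{-u}|G|)$. Fix $0<p'<\alpha<p\le2$. Maximality gives $z^\alpha\PP(|G|>z)\le a^\alpha/B$ for all $z>0$, and hence $\|G\|_{p'}\le C_{\alpha,p'}\,aB^{-1/\alpha}$. On the other hand, $q(r)\le r^p$ gives $a\le B^{1/p}\|G\|_p$. Therefore
\[
B^{1/\alpha-1/p}\le C_{\alpha,p'}\frac{\|G\|_p}{\|G\|_{p'}},\qquad\text{and by \eqref{eq:mom},}\qquad\limsup\frac{\log B}\beta\le\frac{\alpha p\,(p-p')}{2(p-\alpha)} .
\]
Letting $p'\uparrow\alpha$ and then $p\downarrow\alpha$ gives the bound $\alpha^2/2$.

For $\alpha=2$, \eqref{eq:mom} shows that $\mathrm{Var}\,G\sim\E G^2$. For $p\in(2,3]$, the Berry--Esseen inequality then gives
\[
\mathsf K_2(B)\le\exp\Big(\frac{p-2}2\,(p\beta-\log B)+o(\beta)\Big).
\]
This tends to zero whenever $\liminf\beta^{-1}\log B>p$. A diagonal choice with $p\downarrow2$ gives $\log B=(2+o(1))\beta$.

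\textbf{Part (iii).} Take $D_k=G_k/(N\E|G|^p)^{1/p}$, so that $\sum_k\E|D_k|^p=1$. By \eqref{eq:mom}, for small fixed $\delta\in(0,1)$,
\[
\sum_{k\le N}\E|D_k|^{p(1+\delta)}=\exp\Big(-\delta\log N+\tfrac12\delta(1+\delta)p^2\beta+o(\beta)\Big)\to0 .
\]
Markov's inequality gives $\max_k|D_k|\to0$ in probability. The von Bahr--Esseen inequality with exponent $1+\delta$ gives $\sum_k|D_k|^p\to1$ in probability.
\end{proof}

\end{document}
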